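# Swarm Allocation from Private Omniscient Estimates: Lower Bounds and Constructions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distributed omniscient observers have been used to divide a swarm among leaders: each follower computes an assignment from its own estimate of the global state and carries out its own part. This paper bounds what better accuracy, short of identical estimates, can do for such memoryless decisions. Consider $N$ followers at distinct points of the plane and a leader that wants $n$ of them. If the assignment rule ignores the followers' indices, then at some configuration arbitrarily small errors send at least $Q$ followers to that leader, where $Q$ is the largest prime power dividing one of $N,N-1,\dots,N-n+1$. For one designated leader, this bound is exact when $Q\ge n+N/2$ and is always tight up to a factor $O(\log N)$. Indices help only at a price. For fixed leaders and quotas proportional to $N$, if no leader may receive more than $D$ extra followers, $4\le D\le N$, then the best worst-case ratio of total travel to its optimum is $\Theta(N/D)$.

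*Key words:* Multi-agent systems; distributed state estimation; task allocation; swarm intelligence; lower bounds.

## 1 Introduction

Division of labor is among the basic collective behaviors of multi-agent systems. One way to obtain it is implicit coordination: the agents estimate a common state, all solve the same assignment problem, and each executes its share. Inconsistent estimates are known to cause conflicts, which has motivated algorithms that exchange plans or bids [2,3].

Cao and Yin [1] recently designed distributed omniscient observers, with which every agent's estimate converges to the global state despite persistent inputs. They use these observers for implicit coordination. In their honeybee example, nine followers divide themselves among three leaders in the ratio $2:3:4$, and this ratio is said to persist under other initial positions. Better accuracy under noise is named as a direction for future work. It is therefore natural to ask what division can be guaranteed once the estimates are accurate enough.

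Earlier work shows that a discrete choice based on continuous data is sensitive to small errors somewhere [4–6]. These results are qualitative. They leave open the possibility that a good rule confines the sensitivity to one or two followers, which would be harmless in a large swarm.

This paper counts the followers affected. For rules that ignore indices, a leader asking for any fixed fraction of a large swarm can receive almost all of it. If the fraction is below one half, the best guarantee for that leader is exactly the largest prime power not exceeding $N$. For rules that use indices, we determine the order of the trade-off between misallocation and travel. The first result builds on equivariant topology [7–11], and its relation to that work is explained at the start of Section 3.

### Notation

Let $\mathcal N=\{1,\dots,N\}$, let $\|\cdot\|$ be the Euclidean norm, and let $\mathbf 1_T$ be the indicator vector of $T\subseteq\mathcal N$. The entries of $w\in\mathbb R^N$ in decreasing order are $w_{(1)}\ge\dots\ge w_{(N)}$. The symmetric group $\mathfrak S_N$ acts on $N$-tuples by $(\sigma x)_{\sigma(i)}=x_i$. A map is *equivariant* if it commutes with the group action, and a $G$-map is a continuous equivariant map. A space is $r$-connected if its homotopy groups vanish up to degree $r$. The join of spaces is written $*$.

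## 2 Review of the Decision Mechanism and the Topological Tools

### 2.1 Decisions from Private Estimates

The followers' positions form a point of
$$\mathcal X_N=\{x=(x_1,\dots,x_N)\in(\mathbb R^2)^N:\ x_i\ne x_l\text{ for }i\ne l\}.$$
There are $k\ge2$ leaders, with distinct target points $\ell_1,\dots,\ell_k\in\mathbb R^2$ and positive integer quotas $n_1+\dots+n_k=N$. A *rule* assigns to each $x\in\mathcal X_N$ a partition $S_1(x),\dots,S_k(x)$ of $\mathcal N$ with $|S_j(x)|=n_j$. No regularity is required. We model the mechanism of [1, Section 5.2] as follows.

**Assumption 1.** All followers know the target points and the quotas exactly.

**Assumption 2.** Follower $i$ holds an estimate $\hat x^i$ of $x$ and joins leader $j$ if and only if $i\in S_j(\hat x^i)$.

**Assumption 3.** The only guarantee on the estimates is $\|\hat x^i-x\|<\epsilon$, where $\epsilon>0$ may be arbitrarily small.

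Define the *crowd* of leader $j$ at $x$ as
$$H_j(x)=\big\{i\in\mathcal N:\ x\text{ lies in the closure of }\{y\in\mathcal X_N: i\in S_j(y)\}\big\}.$$
Since the estimates are private, for every $\epsilon>0$ all members of $H_j(x)$ can join leader $j$ simultaneously. Conversely,
$$S_j(y)\subseteq H_j(x)\quad\text{for all }y\text{ near }x.\tag{1}$$
Thus $|H_j(x)|$ is exactly the largest number of followers that leader $j$ can receive at $x$ as $\epsilon\to0$.

**Remark 1.** Small biases can produce any constant pattern of position errors in the observers used for the honeybee example. In the notation of [1], these observers satisfy $\bar G_i=0$ and $\bar E_i+\bar F_iC_i=A$, and position offsets $e_i$ satisfy $Ae_i=0$. Bias the measurement of agent $i$ by $C_ie_i$, and the message it receives from agent $l$ by $e_i-e_l$. For a given motion of the agents, adding $e_i$ to each agent's estimate then turns a solution of the unbiased observer equations into a solution of the biased ones, with the same adaptive gains.

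### 2.2 Revisiting Two Results on Equivariant Maps

The first result consists of Theorems 3.13 and 1.2 of Blagojević and Ziegler [7], specialized to the plane. Part (b) goes back to [8,9].

**Lemma 1** [7]. *Let $N\ge2$.*

*(a) $\mathcal X_N$ retracts equivariantly onto a finite free $\mathfrak S_N$-CW complex $K_N\subset\mathcal X_N$ of dimension $N-1$.*

*(b) If $N$ is a prime power, then every $\mathfrak S_N$-map $f:K_N\to\mathbb R^N$ satisfies $f_1(x)=\dots=f_N(x)$ at some $x$.*

The second result produces equivariant maps.

**Lemma 2.** *Let a finite group $G$ act on an $r$-connected polyhedron $Y$, not necessarily compact, with $r\ge0$. Suppose that the sizes of the orbits in $Y$ have greatest common divisor $1$. Then every finite free $G$-CW complex $X$ with $\dim X\le2r+1$ admits a $G$-map $X\to Y$.*

The underlying transfer idea is due to Özaydin [10]. A version for dimensions up to about twice the connectivity, stated for maps equivariant under Sylow subgroups, is Theorem B of [11]. Section 7.1 gives a direct proof of the form needed here.

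## 3 Bounds for Allocation Rules

Lemma 1 quickly settles the case in which $N$ is a prime power, much as it yields envy-free divisions in [12]. A similar dichotomy appears in wait-free renaming [13]. For other $N$, the existence part of [7, Theorem 1.2] shows only that a leader with quota one can keep its crowd at most $N-1$.

This section treats every swarm size and every quota. For quota one, the question is related to the support-size invariants of [14,15].

### 3.1 Rules That Ignore Indices

A rule is *index-blind* if $S_j(\sigma x)=\sigma S_j(x)$ for all $\sigma$, $x$ and $j$. Such a rule may use absolute coordinates in any way. For example, it may minimize total travel and break ties by position. Since the positions are distinct, index-blind rules exist.

Designate one leader, with quota $1\le n<N$, and omit its subscript. The best guarantee for this leader is
$$h(N,n)=\min_{\text{index-blind rules}}\ \max_{x\in\mathcal X_N}|H(x)|.$$
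The other quotas do not matter here, because the unselected followers can be distributed in the lexicographic order of their positions.

Let $Q=Q(N,n)$ be the largest prime power dividing one of $N,N-1,\dots,N-n+1$. Equivalently,
$$Q=\max\{q\text{ a prime power}:\ N\bmod q<n\}.\tag{2}$$

**Theorem 1.** *Under Assumptions 1–3, for all $1\le n<N$,*
$$h(N,n)\ge Q,\tag{3}$$
$$h(N,n)\le\max\{Q,\ n+\lceil N/2\rceil\},\tag{4}$$
$$h(N,n)\le n+\max\{Q,\,2n-2\}\,\lceil\log_2N\rceil.\tag{5}$$
*In particular, $h(N,n)=Q$ if $Q\ge n+N/2$, and $Q\le h(N,n)\le6Q\lceil\log_2N\rceil$ in all cases.*

Section 7.2 contains the proof. Several consequences and comments follow.

- Let $P$ be the largest prime power not exceeding $N$. Then
$$h(N,n)=P\qquad\text{whenever } N-P<n\le P-N/2.\tag{6}$$
By the prime number theorem, $P/N\to1$. Hence (6) covers $n=\lfloor\alpha N\rfloor$ for every fixed $0<\alpha<1/2$ and all large $N$. For $1/2\le\alpha<1$, (3) still gives $h\ge(1-o(1))N$.
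- If $n\le N/2-1$, the leader can be protected from receiving the whole swarm if and only if $N$ is not a prime power.
- The lower bound does not rely on near-collisions. Its configuration lies in a compact subset of $\mathcal X_N$ that depends neither on the rule nor on $\epsilon$.
- The second spatial dimension is essential. For distinct points on a line, selecting the $n$ leftmost followers is locally constant, so the crowd always has size $n$.

### 3.2 Rules That Use Indices

A fixed assignment by index is immune to estimation errors. It discards the other requirement of [1], that followers be sent to nearby leaders. To measure both effects, let
$$J(x)=\sum_{j=1}^k\sum_{i\in S_j(x)}\|x_i-\ell_j\|,$$
and let $J^*(x)$ be the minimum of this sum over all partitions meeting the quotas. A rule has *travel ratio* at most $C$ if $J\le CJ^*$ on $\mathcal X_N$. It has *surplus* at most $D$, for an integer $D\ge0$, if $|H_j(x)|\le n_j+D$ for all $j$ and $x$.

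Let $d$ and $\rho d$ be the smallest and largest distances between target points, and let $n_{\min}=\min_jn_j$. For an integer $a\ge1$, put
$$\tau(x)=2J^*(x)/d,\qquad t(x)=\min\big\{N,\max\{0,\lfloor2N(\tau(x)-a)\rfloor\}\big\}.$$
The *sorting rule* is defined in three steps.

1. Give followers $1,\dots,t(x)$ the label $1$. Label every other follower by its nearest target point, taking the smallest label in a tie.
2. Sort the followers by label, and by index within a label.
3. Cut the list into consecutive blocks $S_1(x),\dots,S_k(x)$ of sizes $n_1,\dots,n_k$.

**Theorem 2.** *Let Assumptions 1–3 hold.*

*(a) Every rule with surplus at most $D$ and travel ratio at most $C<\infty$ satisfies $(C+1)D\ge n_{\min}$.*

*(b) The sorting rule has surplus at most $2a+2$ and travel ratio at most $1+2\rho\max\{k-1,N/a\}$.*

*Consequently, for $4\le D\le N$, the infimum $C^*(D)$ of the travel ratios of rules with surplus at most $D$ satisfies*
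$$\frac{n_{\min}}{2D}\le C^*(D)\le\frac{11\rho kN}{D}.\tag{7}$$

The proof is given in Section 7.3. For fixed leaders and quotas proportional to $N$, both sides of (7) have order $N/D$. In that setting, any constant-factor approximation of the shortest assignment can misallocate a constant fraction of the swarm.

### 3.3 Further Extension

The errors above are adversarial, and the decisions are examined at one instant. When $N$ is a prime power, Lemma 1 also gives obstructions for random errors and for closed loops.

For the latter, let the followers obey $\dot\xi_i=\breve A\xi_i+\breve Bu_i$, where the first two entries of $\xi_i$ are the position $x_i$. Follower $i$ applies $u_i=\kappa_i(\hat\xi^i)$, where $\hat\xi^i$ is its estimate of $\xi=(\xi_1,\dots,\xi_N)$.

**Theorem 3.** *Let $N$ be a prime power.*

*(a) Consider a Borel index-blind rule and a leader with quota $n$. Let the errors $\hat x^i-x$ be independent centered Gaussian vectors with covariance $s^2I$. For every $s>0$, there is $x\in K_N$ at which the number of followers joining that leader is binomial with parameters $N$ and $n/N$.*

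*(b) Let $\kappa=(\kappa_1,\dots,\kappa_N)$ be bounded, Borel, and equivariant wherever the positions are distinct. For every $\ell\in\mathbb R^2$ and $T,\epsilon>0$, there are an initial state with positions in $K_N$ and piecewise constant estimates with errors below $\epsilon$ on $[0,T]$, such that the $N$ distances $\|x_i(T)-\ell\|$ differ pairwise by less than $\epsilon$.*

See Section 7.4. At the configuration in (a), the followers do no better than independent coin tosses, however small the noise. Part (b) excludes any deadline by which some followers are guaranteed to be at a target while the others are away from it.

## 4 Application A: The Honeybee Swarm

The example in [1, Section 5.2] has $N=9=3^2$ followers and quotas $2,3,4$.

- For every index-blind rule and each of the three leaders, Theorem 1 gives a collision-free configuration at which arbitrarily small errors make all nine followers choose that leader.
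- Under the hypotheses of Theorem 3(a), at every noise level there is a configuration where the division $2:3:4$ has probability at most $\binom94(4/9)^4(5/9)^5<0.27$.
- For the rule minimizing total travel, a wrong division can persist under constant errors. Put all followers at $\ell_1$. Let each see itself correctly and see the others displaced by distinct small vectors parallel to no $\ell_1-\ell_j$, $j\ne1$. By the strict triangle inequality, an assignment sending this follower elsewhere is improved by exchanging it with a follower sent to $\ell_1$. Every follower therefore chooses leader 1.

These are worst-case statements. They are consistent with the convergence theorems and the simulation in [1], but they show that small estimation errors alone do not preserve the ratio.

## 5 Application B: Choosing the Size of a Swarm

Theorem 1 shows that the best guarantee can change sharply when one follower is added or the quota changes by one.

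| $N$ | $n$ | $h(N,n)$ |
|---|---|---|
| 9 | $1,\dots,8$ | 9 |
| 10 | 1 | 5 or 6 |
| 10 | $2,3,4$ | 9 |
| 100 | 3 | between 49 and 53 |
| 100 | $4,\dots,47$ | 97 |
| 5040 | 1 | between 16 and 209 |
| 5041 | 1 | 5041 |

Quota one corresponds to electing a single volunteer. Among $5041=71^2$ followers, every index-blind rule can produce 5041 volunteers. With one follower fewer, some rule never produces more than 209 as the errors tend to zero.

## 6 Conclusion

For memoryless allocation from private estimates, the worst-case misallocation does not vanish as the observers become more accurate. Without indices it is governed by the prime power $Q(N,n)$. With indices it can be traded against travel, at the rate given by (7). Avoiding these bounds requires leaving the model, for instance by making the estimates identical or by exchanging decisions.

The rules behind (4) and (5) are existence results. They protect one leader and disregard travel. It remains open whether the logarithm in (5) is needed, and what the exact guarantee is when all leaders must be protected at once.

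## 7 Appendix

### 7.1 Proof of Lemma 2

A map is $s$-connected if it is bijective on homotopy groups below degree $s$ and surjective in degree $s$. We use two standard facts.

- **(W)** If a $G$-map $A\to B$ is $s$-connected as an ordinary map and $X$ is a free $G$-CW complex, then the induced map on $G$-homotopy classes of maps from $X$ is surjective for $\dim X\le s$ and bijective for $\dim X<s$ [16, Section II.2].
- **(F)** If $A$ is an $s$-connected well-pointed space, then the natural map $A\to\Omega^j\Sigma^jA$ is $(2s+1)$-connected for every $j\ge1$. This is Freudenthal's suspension theorem [17, Corollary 4.24].

Let $Y'$ be the unreduced suspension of $Y$. Write its points as $[y,t]$ and its poles as $o_0$ and $o_1$, with $o_0$ as base point. It is $(r+1)$-connected.

Choose orbits $O_\alpha\subseteq Y$ and integers $c_\alpha$ with $\sum_\alpha c_\alpha|O_\alpha|=1$. Let $Z$ be the disjoint union of $|c_\alpha|$ copies of each $O_\alpha$. Each $z\in Z$ carries a point $y_z\in Y$ and the sign of the corresponding $c_\alpha$.

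Let $V=\mathbb R^Z\oplus\mathbb R$, where $G$ permutes the basis vectors $e_z$ and fixes the last coordinate. Let $S^V=V\cup\{\infty\}$, based at $\infty$. The open balls $B_z$ of radius $1/2$ about the $e_z$ are disjoint. Let $R_z$ multiply the last coordinate by the sign of $z$, and define $\theta:S^V\to S^V$ by
$$\theta(v)=\frac{R_z(v-e_z)}{1/2-\|v-e_z\|}\quad(v\in B_z),\qquad\theta(v)=\infty\quad\text{otherwise}.$$
This is a based $G$-map of degree $\sum_\alpha c_\alpha|O_\alpha|=1$. As an ordinary based map, it is therefore homotopic to the identity.

Let $\Omega$ be the space of based maps $S^V\to S^V\wedge Y'$, on which $G$ acts by conjugation. Define the $G$-map
$$\Phi:Y'\to\Omega,\qquad\Phi(u)(v)=\theta(v)\wedge u.$$
By the homotopy just noted and (F), $\Phi$ is $(2r+3)$-connected.

For $0\le t\le1$, let $\Psi_t(v)=\theta(v)\wedge[y_z,t]$ on $B_z$, and let $\Psi_t(v)$ be the base point elsewhere. Each $\Psi_t$ is equivariant. Hence $t\mapsto\Psi_t$ is a path of $G$-fixed points of $\Omega$ from $\Phi(o_0)$ to $\Phi(o_1)$.

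The constant maps $X\to Y'$ with values $o_0$ and $o_1$ thus become $G$-homotopic after composition with $\Phi$. By (W), they are themselves $G$-homotopic. Such a homotopy is a $G$-map from $X$ to the space $\Pi$ of paths in $Y'$ from $o_0$ to $o_1$.

The $G$-map $Y\to\Pi$, $y\mapsto[y,\cdot\,]$, becomes the map in (F) with $j=1$ when one meridian of $Y'$ is collapsed. It is therefore $(2r+1)$-connected. Since $\dim X\le2r+1$, (W) gives a $G$-map $X\to Y$. ∎

### 7.2 Proof of Theorem 1

*Lower bound (3).* Put $q=Q$. By (2), $N=aq+b$ with $a\ge1$ and $0\le b<n$. Name $aq$ of the followers by pairs $(i,l)$, with $1\le i\le q$ and $1\le l\le a$.

For $y\in K_q$, place follower $(i,l)$ at $y_i+lv$, where $v$ is a fixed long vector. Place the other $b$ followers at fixed, distinct, distant points. Since $K_q$ is compact, this defines a continuous map $\iota:K_q\to\mathcal X_N$. It is $\mathfrak S_q$-equivariant for the action $\sigma(i,l)=(\sigma(i),l)$. Let
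$$A_i=\{y\in K_q:\ (i,l)\in S(\iota(y))\text{ for some }l\}.$$
These sets cover $K_q$ because $n>b$. Index-blindness gives $A_{\sigma(i)}=\sigma A_i$, so all of them are nonempty.

The functions $f_i(y)=\operatorname{dist}(y,A_i)$ form an $\mathfrak S_q$-map, and at each point at least one of them vanishes. By Lemma 1(b), they all vanish at some $y$. For each $i$, some $(i,l)$ then belongs to $H(\iota(y))$. This proves (3).

*From scores to rules.* For $n\le m<N$, let
$$U_m=\{w\in\mathbb R^N:\ w_{(n)}>w_{(m+1)}\}.$$
We claim that an $\mathfrak S_N$-map $K_N\to U_m$ implies $h(N,n)\le m$.

By Lemma 1(a), such a map extends to an $\mathfrak S_N$-map $w:\mathcal X_N\to U_m$. Let $S(x)$ consist of the $n$ followers with the largest scores $w_i(x)$, breaking ties by the lexicographic order of positions. This selection is index-blind. The set $T=\{i:w_i(x)>w_{(m+1)}(x)\}$ has between $n$ and $m$ elements. Near $x$, its members outscore all other followers. Hence $H(x)\subseteq T$, which proves the claim.

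*Orbits of coprime sizes.* Let $M=\max\{Q,2n-2\}$ and
$$Z=\{\mathbf 1_T:\ T\subseteq\mathcal N,\ n\le|T|\le M\}.$$
We show that the orbit sizes $\binom N{|T|}$ in $Z$ have no common prime factor.

Fix a prime $p$. Let $q$ be the largest of $1,p,p^2,\dots$ for which $b=N\bmod q$ is less than $n$. Then $q\le Q$. By maximality, $N\bmod pq=b+aq\ge n$, where $a\ge1$ is the base-$p$ digit of $N$ in position $q$. Choose $m'$ as follows.

- If $q\ge n$, take $m'=q$.
- If $q<n$, take $m'=b+jq$ with the least $j$ for which $m'\ge n$. Then $j\le a$ and $m'\le n+q-1\le2n-2$.

In both cases $n\le m'\le M$, and no base-$p$ digit of $m'$ exceeds the corresponding digit of $N$. By Lucas' theorem, $p\nmid\binom N{m'}$.

*Upper bound (4).* Let $m$ be the right side of (4). We may assume $m<N$. Then $n<N/2$, so $M\le m$ and $Z\subset U_m$.

The set $U_m$ is open. At each point of its complement, at least $m-n+2$ coordinates coincide. The complement therefore lies in finitely many subspaces of codimension $m-n+1$. By general position, $U_m$ is $r$-connected with $r=m-n-1$. Since
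$$2r+1\ge2\lceil N/2\rceil-1\ge\dim K_N,$$
Lemma 2 gives an $\mathfrak S_N$-map $K_N\to U_m$.

*Upper bound (5).* Let $c=\lceil\log_2N\rceil$ and $m=n+cM$, and again assume $m<N$. Let $E_j$ be the join of $j+1$ copies of the finite set $\mathfrak S_N$. It is a free $\mathfrak S_N$-complex of dimension $j$, and it is $(j-1)$-connected.

The complex $E_j*Z$ is a join of $j+2$ nonempty finite sets, so it is $j$-connected. It also contains $Z$. Lemma 2 therefore gives an $\mathfrak S_N$-map
$$E_{2j+1}\longrightarrow E_j*Z\qquad(j\ge0).\tag{8}$$
Each extra copy of $Z$ thus halves the number of free factors.

Since $\dim K_N\le2^c-1$, extension over one orbit of cells at a time gives an $\mathfrak S_N$-map $K_N\to E_{2^c-1}$. Applying (8) $c$ times, and keeping the copies of $Z$ already obtained, yields
$$K_N\longrightarrow E_0*\underbrace{Z*\dots*Z}_{c}.$$
Send $\sigma\in E_0$ to $\sigma\mathbf 1_{\{1,\dots,n\}}$, send each point of $Z$ to itself, and extend linearly. Every image point is nonnegative and has between $n$ and $n+cM$ positive entries. It therefore lies in $U_m$, which proves (5).

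Finally, the largest power of two not exceeding $n$ divides one of any $n$ consecutive integers. Hence $n<2Q$, and the right side of (5) is at most $6Q\lceil\log_2N\rceil$. ∎

### 7.3 Proof of Theorem 2

*(a)* Number the leaders so that $\|\ell_1-\ell_2\|=d$ and $n:=n_1\le n_2$. Let $V=\{1,\dots,n_1+n_2\}$ and
$$\Delta=\Big\{z\in[0,1]^N:\ \sum_iz_i=n,\ \ z_i=0\text{ for }i\notin V\Big\}.$$
Given $z\in\Delta$, place follower $i\in V$ at $\ell_2+z_i(\ell_1-\ell_2)$. Place $n_j$ of the remaining followers at $\ell_j$ for each $j\ge3$. Then shift each follower $i$ by $i\delta\nu$, where $\nu$ is a unit normal to $\ell_1-\ell_2$.

No other target lies on the segment $[\ell_1,\ell_2]$. For small $\delta>0$, we therefore obtain a continuous map $x:\Delta\to\mathcal X_N$. The shifts change the cost of any assignment by at most $N^2\delta$.

By (1) and the Lebesgue number lemma, there is $\eta>0$ with the following property. For each $z\in\Delta$, some set $H$ with $|H|\le n+D$ contains $S_1(x(z'))$ for all $z'\in\Delta$ with $\|z'-z\|<\eta$.

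Cover $\Delta$ by finitely many open $\eta$-balls with centers $z^\alpha\in\Delta$. Take a subordinate partition of unity $\psi_\alpha$, and put
$$\pi(z)=\sum_\alpha\psi_\alpha(z)\,\mathbf 1_{S_1(x(z^\alpha))},\qquad w_i(z)=1-\pi_i(z).$$
The entries of $\pi(z)$ lie in $[0,1]$, sum to $n$, and vanish outside $H$. Consequently,
$$\sum_{i\in H}w_i\le D,\qquad w_i=1\ \ (i\notin H),\qquad\sum_{i\in V}w_i\ge n_2\ge n.\tag{9}$$
Define $g_i=0$ for $i\notin V$, and
$$g_i(z)=\min\Big\{w_i(z),\ \max\Big\{0,\ n-\sum_{l<i}w_l(z)\Big\}\Big\}\qquad(i\in V).$$
By (9), $g$ is a continuous map of $\Delta$ into itself. Brouwer's theorem gives a fixed point $z$.

At this point $\sum_{i\in H}z_i\le D$, and at most one $z_i$ with $i\notin H$ lies strictly between $0$ and $1$. The fractional entries of $z$ therefore sum to less than $D+1$. Their sum is an integer, so at least $n-D$ entries of $z$ equal $1$.

Choose $T\subseteq V$ of size $n$ containing all $i$ with $z_i=1$. Send $T$ to leader 1, send $V\setminus T$ to leader 2, and leave the others at their targets. This gives
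$$J^*(x(z))\le2d\Big(n-\sum_{i\in T}z_i\Big)+N^2\delta\le2dD+N^2\delta.$$

Before the shifts, follower $i$ is at distance at least $d(1-z_i)$ from $\ell_1$, and at least $dz_i$ from every other target. Since $S_1=S_1(x(z))\subseteq H$,
$$J(x(z))\ge2d\Big(n-\sum_{i\in S_1}z_i\Big)-N^2\delta\ge2d(n-D)-N^2\delta.$$
Using $J\le CJ^*$ and letting $\delta\to0$ gives $n-D\le CD$. As $n\ge n_{\min}$, (a) follows.

*(b) Surplus.* Fix $x$, and let $A$ be the set of followers whose label is not constant on any neighborhood of $x$. The function $\tau$ is continuous. If $\tau(x)>a+1/2$, then $t=N$ near $x$ and $A$ is empty.

Otherwise, at most $a$ followers are at distance $d/2$ or more from all targets, since each contributes at least $d/2$ to $J^*$. Every other follower has a locally constant nearest target. Moreover, $t$ takes at most two consecutive values near $x$, which affects at most one further label. Hence $|A|\le a+1$.

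Near $x$, the followers outside $A$ keep their relative order. The position of each in the sorted list exceeds its position among them by a number between $0$ and $|A|$. At most $n_j+|A|$ of them can therefore enter block $j$. Including $A$ itself gives $|H_j(x)|\le n_j+2a+2$.

*Travel.* If $\tau(x)>a$, then $J^*>ad/2$. Any assignment then costs at most $J^*+N\rho d\le(1+2\rho N/a)J^*$.

If $\tau(x)\le a$, then $t(x)=0$, so every label is a nearest target. A follower that an optimal assignment sends to a leader other than its label travels at least $d/2$. There are thus at most $\tau(x)$ such followers.

It follows that, for each $j<k$, the number of labels at most $j$ differs from $n_1+\dots+n_j$ by at most $\tau(x)$. If the sorting rule sends a follower to a leader other than its label, then the follower's position in the list lies between these two numbers for some $j$. There are at most $(k-1)\tau(x)$ such positions. Therefore
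$$J\le\sum_i\min_j\|x_i-\ell_j\|+(k-1)\tau(x)\rho d\le\big(1+2\rho(k-1)\big)J^*.$$

The lower bound in (7) follows from (a) and $C\ge1$. For the upper bound, take $a=\lfloor D/2\rfloor-1\ge D/5$ in (b). ∎

### 7.4 Proof of Theorem 3

*(a)* Let $e$ have the common law of the errors, so that $x+e\in\mathcal X_N$ almost surely. Put $\pi_i(x)=\Pr\{i\in S(x+e)\}$. Each $\pi_i$ is the convolution of a bounded function with a Gaussian density, so it is continuous. The map $\pi$ is equivariant, and $\sum_i\pi_i=n$.

By Lemma 1(b), there is $x\in K_N$ with $\pi_i(x)=n/N$ for all $i$. The followers' decisions are independent, which proves (a).

*(b)* Convolve $\kappa$ with a smooth radial probability density supported in the ball of radius $\epsilon/2$. The result $\bar\kappa$ is globally Lipschitz and equivariant.

Start the system $\dot{\bar\xi}_i=\breve A\bar\xi_i+\breve B\bar\kappa_i(\bar\xi)$ from positions $x\in K_N$, with all other coordinates zero. The distances $\|\bar x_i(T)-\ell\|$ form an $\mathfrak S_N$-map of $x$. By Lemma 1(b), they are all equal for some $x$. Fix this initial state.

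It remains to imitate $\bar\xi$ through estimation errors, by the classical chattering argument (cf. [18]). Divide $[0,T]$ into intervals of length $\delta$. At the left endpoint $t_l$ of an interval, $\bar\kappa_i(\bar\xi(t_l))$ is a finite convex combination of values of $\kappa_i$ at points within $\epsilon/2$ of $\bar\xi(t_l)$. Let $\hat\xi^i$ equal these points for the corresponding fractions of the interval.

Then $\int_0^t\big(u_i-\bar\kappa_i(\bar\xi)\big)=O(\delta)$ uniformly on $[0,T]$. Variation of constants and integration by parts give $\xi-\bar\xi=O(\delta)$. For small $\delta$, all estimation errors are below $\epsilon$, and the final distances differ by less than $\epsilon$. ∎
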